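# On the Price of a Token: No Linear Speed-Up for Auto-Regressive Decision Trees over a Fixed Vocabulary

Claude

*Autonomous unpublished manuscript*

## Abstract

Auto-regressive decision trees (ARDTs) can be exponentially smaller than ordinary decision trees because they generate a chain of thought before answering. We ask what it costs to remove only part of that chain. An ARDT of size $S$ that answers in $T$ binary tokens can always be made to answer in $m\le T$ tokens at size $2S^{T-m+1}$. We prove that this is essentially optimal. For every $S$ between a fixed quasi-polynomial in $T$ and $2^T$, some function computed with these resources needs size $S^{T-m-o(T)}$ with $m$ binary tokens, for all $m$ simultaneously. We also give, for each fixed $\varepsilon>0$, functions computed in $T$ binary tokens at size $\mathrm{poly}(T)$ that need size $2^{T^{1-\varepsilon}}$ in $(1-\varepsilon)T$ binary tokens. Both bounds hold even for trees that only exceed accuracy $1/2+1/T$ on random prompts. A consequence is a strict length hierarchy for polynomial-size binary ARDTs on $n$-bit prompts, at every constant factor, for lengths between $\log^3 n$ and $n/\mathrm{polylog}\,n$.

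## 1 Introduction

A language model that reasons step by step pays for every token it generates. It is therefore natural to ask whether a moderately larger model can reach the same answer in fewer tokens.

Gan, Galanti, Poggio and Malach (2024) studied a model in which this question is clean: the next token is chosen by a decision tree applied to a sliding window. They showed that such ARDTs simulate automata, Turing machines and sparse circuits. They also showed that parity on $n$ bits has a constant-size ARDT using $O(n)$ tokens, while a tree that answers immediately needs $2^n$ leaves.

This separation concerns removing the whole chain. Removing most of it is cheap: parity can be computed in $m$ tokens at size $m2^{\lceil n/m\rceil+1}$, which is polynomial even for $m=n/\log n$. The example therefore leaves room for a *linear speed-up theorem*, under which any ARDT could be shortened by any constant factor, with the same vocabulary, at polynomial cost in size. We show that there is no such theorem, and we determine how far the separation can be strengthened.

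- **The worst-case price of a token.** Removing $j$ of $T$ binary tokens raises the size from $S$ to at most $2S^{j+1}$ (Proposition 3). When $S$ lies between a fixed quasi-polynomial in $T$ and $2^T$, size $S^{j-o(T)}$ can be necessary (Theorem 4).
- **An exponential gap at polynomial size.** For fixed $\varepsilon>0$, removing an $\varepsilon$ fraction of the binary tokens can raise the size from $\mathrm{poly}(T)$ to $2^{T^{1-\varepsilon}}$. Removing the entire chain costs only $2^{O(T\log T)}$ (Theorem 5).
- **A length hierarchy.** Polynomial-size binary ARDTs compute strictly more with $T$ tokens than with $(1-\varepsilon)T$, whenever $\log^3n\le T\le n/\log^{O_\varepsilon(1)}n$ (Corollary 6).

## 2 Related Work

**Length Complexity.** Malach (2023) introduced length complexity and gave a trade-off for parities, in which a predictor that combines $k$ bits needs $\Theta(n/k)$ tokens. Theorem 4 of Gan et al. (2024) is the separation that we strengthen. For transformers, Amiri et al. (2025) prove length lower bounds under hard attention, Barceló et al. (2025) characterize the length needed by one-layer hard-attention decoders, and Le et al. (2026) study a chain-of-thought hierarchy. Magen et al. (2026) bound the length of a restricted class of simulations by one neuron. The last four works concern other architectures. For trees, the parity argument counts how much of the prompt must be read. That cannot give our results, because our short chains may read far more bits in total than are needed to determine the answer.

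**Decision Trees with Help Bits.** Local computations that share a few auxiliary bits go back to Valiant (1977). Nisan, Rudich and Saks (1999) studied such help bits for decision trees solving many independent instances. We have one output bit, and the trees compute the auxiliary bits themselves.

**Graph Labeling.** The closest techniques come from cryptography. Labeling a graph with a random function, and turning a low-memory algorithm into a predictor for that function, are ideas of Dwork, Naor and Wee (2005). Such labelings underlie proofs of space (Dziembowski et al., 2015). Stage 2 in the proof of Lemma 13 adapts the parallel replay argument of Pietrzak (2019). That argument counts rounds of table accesses, and by itself gives size bounds below $2^T$ here. We add a covering argument (Stage 1) to reach $S^{T-m-o(T)}$.

The graphs we use are depth-robust, as in Erdős, Graham and Szemerédi (1975), Schnitger (1983), and Alwen, Blocki and Pietrzak (2018). We prove the versions we need, sampling edges on all scales as do Alwen, Blocki and Harsha (2017).

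## 3 Theory

Section 3.1 fixes the model, and Section 3.2 gives the general way to shorten a chain. Sections 3.3 and 3.4 state the lower bounds. Section 3.5 constructs the hard functions.

**Comment 1.** The results concern representation in the sliding-window model. They make no assumption about training or computational hardness. The hard functions are built from graphs whose existence is proved probabilistically.

### 3.1 Setting

We use the model of Gan et al. (2024). A vocabulary $\mathbb D\supseteq\{0,1,\langle\mathrm{PAD}\rangle\}$ is embedded in a real vector space. Each internal node of a binary tree compares one embedding coordinate of one of the last $L$ tokens with a threshold. Each leaf carries a token, and the *size* is the number of leaves.

The prompt $x\in\{0,1\}^n$ is preceded by padding. At each step the tree is evaluated and its output is appended to the sequence. The embedding and the context length $L$ are unrestricted. Logarithms are in base 2.

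> **Definition 2.** An ARDT *computes $f:\{0,1\}^n\to\{0,1\}$ in $m$ tokens* if its $m$-th generated token is $f(x)$ for every $x$. Its *accuracy in $m$ tokens* is the fraction of prompts for which this holds. For $V\ge2$, the ARDT is *$V$-ary* if its leaves carry at most $V$ distinct tokens. It is *binary* if $V=2$.

We will use the padding as a clock, as in the circuit simulation of Gan et al. (2024, Theorem 7). Give the embedding a coordinate that recognizes $\langle\mathrm{PAD}\rangle$. At step $i$, the token $n+j$ places back is padding exactly when $i\le j$. A chain of such tests identifies $i$. Hence $T$ trees of size $s$, one for each step, combine into one ARDT of size at most $Ts$.

### 3.2 Removing Tokens

> **Proposition 3.** If a binary ARDT of size $S$ computes $f$ in $T$ tokens, then for every $1\le m\le T$ a binary ARDT of size at most $2S^{T-m+1}$ computes $f$ in $m$ tokens.

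*Proof.* Take the tree used at step $m$. At each leaf attach a copy for step $m+1$, with its positions shifted by one, and continue through step $T$. A test on a token from step $m$ or later is decided by the path already taken, so it can be deleted. The resulting tree has at most $S^{T-m+1}$ leaves and outputs $f(x)$ at step $m$. One clock test at the root selects the original tree before step $m$ and the new tree at step $m$. ∎

### 3.3 Matching the Upper Bound

Proposition 3 uses nothing about the computation it shortens. Our main theorem shows that in general its exponent cannot be improved by any constant fraction of $T$.

> **Theorem 4.** There is an absolute constant $C$ with the following property. Let $0<\varepsilon<1$ and $T\ge2$, and suppose that
> $$C\varepsilon^{-4}\log^3T\le\log S\le T.$$
> Then there is a function $f$ on at most $S$ bits such that:
> 1. A binary ARDT of size at most $S$ computes $f$ in $T$ tokens.
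> 2. For all $m$ and $V$, every $V$-ary ARDT of size at most $S^{\,T-m\log V-\varepsilon T}$ has accuracy at most $\frac12+\frac1T$ in $m$ tokens.

Take $\varepsilon=1/\log T$ and $C\log^7T\le\log S\le T$. Together with Proposition 3, the theorem shows that the smallest binary ARDT computing this one function in $m$ tokens has size
$$S^{\,T-m\pm o(T)}\qquad\text{for every }1\le m\le T.$$
For example, halving the chain requires size $S^{(1/2+o(1))T}$, while removing it requires $S^{(1+o(1))T}$. The first half of the chain thus gives only a quadratic saving in size.

### 3.4 Separating Lengths at Polynomial Size

The tree in Theorem 4 has at least quasi-polynomial size. For smaller trees we still obtain an exponential gap.

> **Theorem 5.** For every $0<\varepsilon<1$ there is a constant $C$ with the following property. Let $T\ge C$, let $\log T\le b\le T^{1-\varepsilon}$, and let $n\ge Tb^C$. Then there is a function $f$ on $n$ bits such that:
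> 1. A binary ARDT of size at most $Tb^C$ computes $f$ in $T$ tokens.
> 2. If $m\log V\le(1-\varepsilon)T$, every $V$-ary ARDT of size at most $2^b$ has accuracy at most $\frac12+\frac1T$ in $m$ tokens.

The choice $b=T^{1-\varepsilon}$ gives the gap stated in the abstract. A small $b$ makes the chain almost as long as the prompt.

> **Corollary 6.** For every $0<\varepsilon<1$ there is $C'$ such that the following holds for all large $n$ and all $T$ with $\log^3n\le T\le n/\log^{C'}n$. Some function on $n$ bits is computed in $T$ tokens by a binary ARDT of size at most $n$, but by no binary ARDT of size at most $n^{\log n}$ in $(1-\varepsilon)T$ or fewer tokens.

*Proof.* We may assume $\varepsilon\le1/3$. Apply Theorem 5 with $b=\log^2n$, and put $C'=2C$. ∎

**Comment 7.** The dependence on $V$ cannot be dropped. Composing $r$ steps and packing their outputs into one $2^r$-ary token gives length $\lceil T/r\rceil$ at size at most $TS^r$. Our lower-bound proofs also allow a different tree at every step. By fixing the random choices, they therefore cover trees that sample a token at each leaf.

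### 3.5 Constructing the Hard Functions

Let $G$ be a directed graph on $\{1,\dots,N\}$ whose edges go from smaller vertices (*parents*) to larger ones (*children*). Let its maximum in-degree be $\delta$, and fix positive integers $w$ and $R$.

The prompt contains a table for each vertex $v$. This table has one *cell* for every assignment of $w$-bit strings to the parents of $v$; the assignment is the *address* of the cell. A cell has $w$ *label rows* and one *output row*, each of $R$ bits. The value of a row is the parity of its bits. Any further bits of the prompt are ignored.

Define labels $y_1,\dots,y_N\in\{0,1\}^w$ in order. The *live cell* of $v$ is the cell addressed by the labels of its parents, and $y_v$ lists the values of that cell's label rows. Finally, let
$$f_{G,w,R}(x)=\bigoplus_{v=1}^N\big(\text{value of the output row in the live cell of }v\big).$$

**Lemma 8.** *If $N(w+1)\le T$, then a binary ARDT of size at most $T2^{\delta w+R+1}$ computes $f_{G,w,R}$ in $T$ tokens. The tables occupy at most $TR2^{\delta w}$ bits.*

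*Proof.* For each vertex in turn, generate its $w$ label bits and then the running parity of the output rows. Each step reads at most $\delta w+1$ earlier tokens and then one row. Any remaining steps repeat the last token. Combine these trees with the clock. There are at most $N2^{\delta w}$ cells, each of $(w+1)R$ bits. ∎

The idea of the lower bounds is as follows. To beat random guessing, an ARDT must look inside every live cell. Each such visit exposes the labels in the cell's address. Once the generated tokens are known, the steps can be replayed in any order. We choose an order in which labels are exposed before the rows defining them have been read. Each such row lets us predict a random bit, and $m$ tokens cannot support many more than $m\log V$ predictions. Appendix A contains the complete proofs.

## 4 Discussion

The chain of thought of an ARDT can be incompressible. In the range of Theorem 4, once a constant fraction of the chain is removed, the worst-case price per binary token is a factor $S^{1\pm o(1)}$ in size. Parity gives no sign of this, since its chain can be shortened by a logarithmic factor at polynomial cost.

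Two questions remain open. First, for $S=\mathrm{poly}(T)$ we prove a lower bound of $2^{T^{1-\varepsilon}}$, against an upper bound of $2^{O(T\log T)}$. We do not know whether Theorem 4 extends to this range. Second, our prompts are longer than our chains, by at least a polylogarithmic factor. The method gives no hierarchy for chains longer than the prompt.

## References

- J. Alwen, J. Blocki, B. Harsha. Practical graphs for optimal side-channel resistant memory-hard functions. *CCS*, 2017.
- J. Alwen, J. Blocki, K. Pietrzak. Sustained space complexity. *EUROCRYPT*, 2018.
- A. Amiri, X. Huang, M. Rofin, M. Hahn. Lower bounds for chain-of-thought reasoning in hard-attention transformers. arXiv:2502.02393, 2025.
- P. Barceló, A. Kozachinskiy, T. Steifer. Ehrenfeucht–Haussler rank and chain of thought. arXiv:2501.12997, 2025.
- C. Dwork, M. Naor, H. Wee. Pebbling and proofs of work. *CRYPTO*, 2005.
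- S. Dziembowski, S. Faust, V. Kolmogorov, K. Pietrzak. Proofs of space. *CRYPTO*, 2015.
- P. Erdős, R. Graham, E. Szemerédi. On sparse graphs with dense long paths. *Computers & Mathematics with Applications*, 1975.
- Y. Gan, T. Galanti, T. Poggio, E. Malach. On the power of decision trees in auto-regressive language modeling. arXiv:2409.19150, 2024.
- T. Le, A. Pavan, N. V. Vinodchandran. A tight hierarchy for chain of thought. arXiv:2611.09759, 2026.
- R. Magen, N. Joshi, G. Vardi. The surprising expressivity of a single neuron with autoregressive chain-of-thought. arXiv:2610.17283, 2026.
- E. Malach. Auto-regressive next-token predictors are universal learners. arXiv:2309.06979, 2023.
- N. Nisan, S. Rudich, M. Saks. Products and help bits in decision trees. *SIAM Journal on Computing*, 1999.
- K. Pietrzak. Proofs of catalytic space. *ITCS*, 2019.
- G. Schnitger. On depth-reduction and grates. *FOCS*, 1983.
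- L. Valiant. Graph-theoretic arguments in low-level complexity. *MFCS*, 1977.

## A Additional Proofs

### A.1 The Graphs

**Definition 9.** A graph $G$ as in Section 3.5 is *$(\eta,K)$-deep* if every set of at least $\eta N$ vertices contains a directed path on at least $K$ vertices. It is *$(\eta,K)$-covering* if, for every set $H$ of $K$ vertices, all but at most $\eta N$ of the vertices smaller than $\min H$ have a child in $H$.

Adding edges preserves both properties.

**Lemma 10.** *Let $0<\eta<1$.*

*(a) For every $N\ge2$ there is a graph on $N$ vertices, of in-degree $O(\eta^{-2}\log^2N)$, that is $(\eta,K)$-deep and $(\eta,K)$-covering for $K=\lceil\eta N/2\rceil$.*

*(b) For every $0<\beta<1$ there is $\delta=\delta(\eta,\beta)$ such that, for all large $N$, some graph on $N$ vertices of in-degree at most $\delta$ is $(\eta,N^{1-\beta})$-deep.*

*Proof.* Let $\ell=\lceil\log N\rceil$, and identify $v$ with the $\ell$-bit expansion of $v-1$, most significant bit first. Define a distribution $\mu_v$ on $\ell$-bit strings: choose a uniform bit position, keep the earlier bits of $v$, flip that bit, and choose the later bits uniformly. Each vertex $v$ draws $\Delta$ independent samples from $\mu_v$. The samples smaller than $v$ become its parents.

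**Few pairs are out of order.** Fix a vertex set $A$. For $v\in A$, let $h(v)$ be the number of vertices on a longest path in $A$ ending at $v$. Put
$$U_{v,j}=\{u\in A:u<v,\ h(u)\ge j\},\qquad q_v=\mu_v(U_{v,h(v)}).$$
Condition on the samples of all vertices before $v$, which fixes the sets $U_{v,j}$. Given $z\ge0$, let $j$ be the largest integer with $\mu_v(U_{v,j})>z$. If there is none, then $q_v\le z$. Otherwise, $q_v>z$ forces $h(v)\le j$, so no sample of $v$ lies in $U_{v,j}$. Conditionally, therefore,
$$\Pr[q_v>z]\le e^{-\Delta z},\qquad\text{and so}\qquad \mathbb E\,e^{\Delta q_v/2}\le2.$$
Multiplying over $v\in A$ and applying Markov's inequality gives
$$\Pr\Big[\sum_{v\in A}q_v>4N/\Delta\Big]\le2^Ne^{-2N}.$$
Since $4^Ne^{-2N}<1$, some graph has $\sum_{v\in A}q_v\le4N/\Delta$ for every $A$. Fix such a graph, and a set $A$ with $|A|\ge\eta N$.

Let $I$ range over the dyadic intervals of $\ell$-bit strings with $|I|\ge2$. Let $e_I$ count the pairs $u,v\in A$ with $u$ in the left half of $I$, $v$ in the right half, and $h(u)\ge h(v)$. Such a pair has $\mu_v(u)=2/(\ell|I|)$. Hence
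$$\sum_I\frac{e_I}{|I|}\le\frac{2N\ell}{\Delta},\qquad \sum_I|I|=\ell2^\ell\le2N\ell.$$

**The value $h(v)$ nearly determines $v$.** Let $\theta_I$ be the least integer such that more than $\sqrt{e_I}$ vertices of $A$ in the right half of $I$ have $h\le\theta_I$. Set $\theta_I=\infty$ if there is none. For $v\in A\cap I$, guess that $v$ lies in the right half exactly when $h(v)\ge\theta_I$.

By minimality of $\theta_I$, there are at most $\sqrt{e_I}$ errors in the right half. Each error in the left half belongs to more than $\sqrt{e_I}$ counted pairs, so there are at most $\sqrt{e_I}$ of those as well. By Cauchy–Schwarz, the total number of errors is at most
$$2\sum_I\sqrt{e_I}\le4N\ell/\sqrt\Delta.$$
Thus at least $\eta N/2$ vertices of $A$ incur at most $r=8\ell/(\eta\sqrt\Delta)$ errors each. A vertex can be recovered, bit by bit, from $h(v)$ and the set of levels at which the guess is wrong. Therefore
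$$\max_{v\in A}h(v)\ \ge\ \frac{\eta N/2}{\sum_{j\le r}\binom{\ell}{j}}.\tag{1}$$

For (b), choose a constant $\Delta$ so that $r/\ell$ is at most $1/2$ and has binary entropy at most $\beta/2$. The denominator in (1) is then at most $(2N)^{\beta/2}$, which proves the claim for large $N$.

For (a), choose $\Delta=\lceil(9\ell/\eta)^2\rceil$. Then $r<1$, and (1) shows that the graph is $(\eta,K)$-deep. Now let each vertex draw $\lceil3/\eta^2\rceil$ further uniform samples from $\{1,\dots,N\}$, keeping the smaller ones as parents. Fix $H$ of size $K$, and a set of more than $\eta N$ vertices below $\min H$. The probability that no edge leads from this set to $H$ is at most
$$(1-\eta)^{3K/\eta^2}\le e^{-3N/2}<4^{-N}.$$
A union bound over the pairs of sets shows that some choice is covering. ∎

### A.2 From Trees to Readers

From now on the prompt is uniformly random.

**Definition 11.** An *$(m,V,d)$-reader* consists of $m$ deterministic steps. Each step is given all earlier tokens, adaptively reads at most $d$ prompt bits, and emits one of $V$ tokens. The last token is its answer.

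**Lemma 12.** *Let $m\le T$ and $d=\lceil\log Z+2\log T+1\rceil$. For every $V$-ary ARDT of size at most $Z$, some $(m,V,d)$-reader agrees with its $m$-th token with probability at least $1-\frac1{2T}$.*

*Proof.* At a given step, each node examines a fixed position of the sequence. A test on a prompt position either treats $0$ and $1$ alike or determines that bit. The reader evaluates the tree, reading a bit only when a test first determines it. If it would need more than $d$ bits, it stops and emits a fixed one of the $V$ tokens.

A leaf whose path determines more than $d$ bits is reached with probability at most $2^{-d}$. Over all steps and leaves, the probability of stopping early is at most $TZ2^{-d}\le1/(2T)$. ∎

### A.3 From Readers to Predictions

**Lemma 13.** *Let $0<\eta\le1/10$, and let $K$ and $d$ be positive integers. Let $G$ be $(\eta,K)$-deep, and assume that either $G$ is $(\eta,K)$-covering or $d<K$. Suppose that*
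$$(1-\eta)T\le N(w+1)\le T,\qquad w\le\eta T,\qquad(6wd)^2\le2^{\eta w}.\tag{2}$$
*Then every $(m,V,d)$-reader with $m\le T$ answers $f_{G,w,R}$ correctly with probability at most*
$$\tfrac12+2^{\,m\log V+d/R-(1-6\eta)T}.$$

*Proof.* The last condition in (2) gives $w\ge1/\eta$. Hence $N\le\eta T$ and
$$(1-2\eta)T\le Nw\le T.\tag{3}$$

A step *touches* a cell if it reads one of the cell's bits. Let $E$ be the event that every live cell is touched by some step.

Condition on all bits read and on all label rows. This fixes the answer, the live cells, and whether $E$ holds. The remaining bits are still uniform. If $E$ fails, some live output row is unread, so the answer is correct with conditional probability at most $1/2$. It therefore suffices to bound $\Pr[E]$ by the second term in the lemma.

**A replay order.** Fix a prompt in $E$. Let $a$ be the largest vertex such that some single step touches the live cells of $K$ vertices that are all at least $a$. Fix such a step $i^*$ and such a set $H$ of $K$ vertices. By maximality, $\min H=a$. If no such vertex exists, put $a=0$ and $H=\emptyset$. This is always the case when $d<K$.

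Call the vertices greater than $a$ *late*. Every step touches the live cells of fewer than $K$ late vertices.

Given the true generated tokens, each step can be replayed without running the others. We replay in two stages.

*Stage 1.* If $a>0$, run step $i^*$ to completion.

*Stage 2.* Start all $m$ steps from the beginning and proceed in rounds. In each round, go through the unfinished steps in order. Run each until it finishes or requests a bit from the live cell of a late vertex that this step has not yet touched in Stage 2. In the second case, pause the step *before* the read. It resumes with that read in the next round.

For late $v$, let $\tau(v)$ be the first round in which a step pauses at the live cell of $v$. This round exists because $E$ holds. The $j$-th pause of a step occurs in round $j$, so $1\le\tau(v)\le K-1$. Stage 2 reads no bit of this cell before round $\tau(v)+1$.

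**The advice.** Index a request by its step and its place within that step. There are at most $Td$ indices. The advice for our prompt consists of three items:

1. The $m$ generated tokens.
2. A set of indices containing, for each $v\in H$, one request of step $i^*$ to the live cell of $v$.
3. A set of indices containing, for each vertex, the first request to its live cell in Stage 2.

Both sets have at most $N$ elements. They need not say which vertex an index belongs to, since the requested position reveals this. By (3), $T/N\le2w$. Using (2), the number of possible advice strings is at most
$$V^m(eTd/N)^{2N}\le V^m(6wd)^{2N}\le V^m2^{\eta T}.\tag{4}$$

A procedure that has the advice and can query the prompt is able to carry out the replay. Item 2 identifies $i^*$, or shows that $a=0$ if it is empty. Running step $i^*$ reveals $H$, its live cells, and $a$. In Stage 2, a request concerns a live cell exactly when it is listed in item 3 or lies in the same cell as an earlier listed request. So the procedure knows when to pause, and it recognizes each live cell before Stage 2 reads from it.

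Whenever the procedure recognizes the live cell of a vertex, it learns the labels of that vertex's parents from the address.

**Most labels are learned early.** Call $u$ *exposed* if $y_u$ is learned in this way before Stage 2 first reads from the live cell of $u$.

Every parent of a vertex in $H$ is exposed during Stage 1. If $a>0$, then $G$ is covering, so at most $\eta N+1$ of the vertices $1,\dots,a$ are unexposed.

Suppose that a late vertex $u$ has a child $v$ with $\tau(v)\le\tau(u)$. Then $y_u$ is learned by round $\tau(v)$, while the live cell of $u$ is not read in Stage 2 before round $\tau(u)+1$. So $u$ is exposed. It follows that $\tau$ strictly increases along every path of unexposed late vertices. Such a path has fewer than $K$ vertices. Since $G$ is deep, fewer than $\eta N$ late vertices are unexposed.

In total, at least $(1-2\eta)N-1$ vertices are exposed.

**The predictions.** Add one rule to the procedure. Just before Stage 2 first reads from the live cell of a vertex $u$, check whether $y_u$ has been learned. If so, consider each label row of that cell that still has an unread bit. Read all but one of its unread bits, and predict the last from the known parity of the row. These extra reads lie within that cell and do not change the replay.

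Every prediction is correct, and it concerns a bit that the procedure has never read. Every exposed vertex triggers the rule, because $E$ holds. One of its $w$ label rows fails to give a prediction only if Stage 1 read the entire row, and Stage 1 reads at most $d/R$ entire rows. By (2) and (3), the number of predictions is at least
$$\big((1-2\eta)N-1\big)w-d/R\ \ge\ (1-5\eta)T-d/R\ =:\ k.$$

Now fix any advice string and run the procedure on a uniform prompt, stopping if its instructions cannot be followed. Each unread bit is uniform given the bits already read. So the probability of making at least $k$ predictions, all correct, is at most $2^{-k}$. Every prompt in $E$ achieves this for some advice string. By (4),
$$\Pr[E]\le V^m2^{\eta T-k}=2^{\,m\log V+d/R-(1-6\eta)T}.\qquad∎$$

### A.4 Choosing the Parameters

*Proof of Theorem 4.* Put
$$\eta=\frac\varepsilon{10},\qquad w=\Big\lceil\frac{8\log T}{\eta}\Big\rceil,\qquad N=\Big\lfloor\frac{T}{w+1}\Big\rfloor,\qquad R=\lceil(1-\eta)\log S\rceil.$$
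The hypothesis gives $T\ge C\varepsilon^{-4}\log^3T$. For large $C$ we therefore have $T\ge12$, $w\le\eta T$ and $N\ge2$. Take $G$ from Lemma 10(a), and let $f=f_{G,w,R}$.

Since $\delta w=O(\varepsilon^{-3}\log^3T)$, a large $C$ also ensures
$$\log T+\delta w+2\le\eta\log S,\qquad 2\log T+2\le R.$$
By Lemma 8, both the size of the ARDT and the length of the prompt are at most $S$. This proves part 1.

For part 2, put $J=T-m\log V-\varepsilon T$. We may assume $J\ge0$, since no tree has size below 1. In particular $m\le T$. Apply Lemma 12 with $Z=S^J$. Since $\log S\le T$, we get $d\le2T^2$. Thus
$$(6wd)^2\le(12T^3)^2\le T^8\le2^{\eta w}.$$
Also $T\ge N(w+1)\ge T-w\ge(1-\eta)T$, so (2) holds. Moreover,
$$d/R\le\frac{J}{1-\eta}+1\le J+2\eta T.$$
The exponent in Lemma 13 is therefore at most
$$m\log V+J+2\eta T-(1-6\eta)T=-2\eta T.$$
Since $\eta T\ge w\ge8\log T$, the accuracy of the ARDT is at most
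$$\tfrac12+2^{-2\eta T}+\tfrac1{2T}\le\tfrac12+\tfrac1T.\qquad∎$$

*Proof of Theorem 5.* Put $\eta=\varepsilon/10$, $\beta=\varepsilon/2$, $R=1$, and
$$d=\lceil b+2\log T+1\rceil,\qquad w=\Big\lceil\frac{4\log d}{\eta}\Big\rceil,\qquad N_0=\big\lceil(d+1)^{1/(1-\beta)}\big\rceil.$$
Then $\log T\le d\le5b$ and $N_0=O\big(T^{(1-\varepsilon)/(1-\varepsilon/2)}\big)$. Once $T$ is large in terms of $\varepsilon$, Lemma 10(b) applies on $N_0$ vertices, and
$$6w\le d\le\eta T,\qquad N_0(w+1)\le\eta T.$$

Let $G$ be the disjoint union of $\lfloor T/(N_0(w+1))\rfloor$ copies of that graph. A set containing an $\eta$ fraction of $G$ contains an $\eta$ fraction of some copy, so $G$ is $(\eta,d+1)$-deep. The first two conditions of (2) follow from $N_0(w+1)\le\eta T$. The third follows from $(6wd)^2\le d^4\le2^{\eta w}$.

Let $f=f_{G,w,1}$. The in-degree $\delta$ depends only on $\varepsilon$, so $2^{\delta w+2}\le b^C$ for a suitable $C$. By Lemma 8, the tables fit in $n$ bits and part 1 holds.

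For part 2, apply Lemma 12 with $Z=2^b$, and then Lemma 13 with $K=d+1$. The exponent is at most
$$(1-10\eta)T+d-(1-6\eta)T\le-3\eta T.$$
For large $T$, the accuracy is at most $\frac12+2^{-3\eta T}+\frac1{2T}\le\frac12+\frac1T$. ∎
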